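# Is Bayes' Rule Enough for Inductive Inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a scientist who only conditions on evidence learn every law that can be learned by any method? Lu (2024) proved that a hypothesis class can be predicted with an error bound depending only on the true hypothesis exactly when it is a countable union of Littlestone classes. That learner is built for the purpose, while the classical guarantees for Bayes' rule and Occam's razor stop at countable classes. We strengthen the characterization. Whenever inductive inference is possible, it is achieved by Bayes' rule with one countably additive prior, by Occam's razor with one complexity measure, and by the Perceptron with one feature map. The class and the domain may have any cardinality. The reason is that every learnable class is spanned by a *local code*, a family of features satisfying Kraft's inequality separately at each observation. A correlation inequality then bounds the errors of Bayes' rule by six times the description length of the truth. The conclusion is specific to non-uniform learning: it fails for the Perceptron under uniform error bounds, and for both Bayes' rule and the Perceptron under mere consistency.

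## 1 Introduction

How should one reason from past observations to future ones? Three answers have long histories. Bayes' rule says to fix a prior and predict the more probable outcome. Occam's razor says to follow the simplest theory that fits the facts. Linear learning says to describe each observation by features and to adjust their weights after each error.

Inductive inference puts these answers to a precise test. Nature fixes a hypothesis $h$ from a known class $\mathcal H$ and presents observations $x_1,x_2,\dots$ in any order. Learner guesses each label $h(x_t)$ before seeing it. Inductive inference is *possible* if some learner makes at most $m(h)<\infty$ errors, whatever the observations. For countable $\mathcal H$, Bayes' rule and Occam's razor both pass the test (Solomonoff, 1964; Gold, 1967; Barzdin and Freivalds, 1972).

Lu (2024) determined when *some* learner passes: exactly when $\mathcal H$ is a countable union of classes of finite Littlestone dimension. Many such classes are uncountable, and there the classical arguments break down. A prior gives positive mass to only countably many hypotheses, and only countably many hypotheses fit in a list. Lu's learner instead switches among infinitely many copies of Littlestone's algorithm.

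**We ask whether the classical rules already succeed on every class on which any learner succeeds.** They do.

Call a family $D$ of features $g:\mathcal X\to\{0,1\}$, with positive integer lengths $\ell(g)$, a *local code* if

$$\sum_{g\in D:\ g(x)=1}2^{-\ell(g)}\le 1\qquad\text{for every }x\in\mathcal X. \tag{1}$$

The code *spans* $\mathcal H$ if every $h\in\mathcal H$ is a finite integer combination of features. The *description length* $L(h)$ is the least total length of a finite set of features whose parity is $h$.

**Theorem 1.** *For any domain $\mathcal X$ and any class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, the following are equivalent.*

- *(a) Inductive inference is possible.*
- *(b) $\mathcal H$ is a countable union of Littlestone classes.*
- *(c) $\mathcal H$ is spanned by a local code.*
- *(d) Bayes' rule, with some prior, achieves inductive inference.*
- *(e) Occam's razor, with some complexity measure and any tie-breaking, achieves inductive inference.*
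- *(f) The Perceptron, with some feature map into a Hilbert space, achieves inductive inference.*
- *(g) Some randomized learner has this property: for each $h\in\mathcal H$ there is a horizon $T$ such that, on every sequence, its expected number of errors in the first $T$ rounds is below $T/2$.*
- *(h) Some learner has this property: for each $h\in\mathcal H$ there is $m\in\mathbb N^+$ such that, on iid observations from any finitely supported distribution, it makes at most $m$ errors with probability at least $1/m$.*

*Given a code as in (c), one prior makes at most $6L(h)$ errors. Another makes at most $10(L(h)+1)^2$ errors and also has cumulative log-loss at most $2(L(h)+1)\log_2(8T)$ at every time $T$.*

The equivalence of (a) and (b) is the main theorem of Lu (2024), who also covers iid observations when the error bound holds with probability one. Conditions (c)–(f) strengthen the conclusion from an abstract decomposition to a normal form and three fixed rules. Conditions (g) and (h), which are the easy part, weaken the hypothesis. Our bounds are in terms of description length, and we do not claim that they are numerically smaller than Lu's (see Section 5).

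### 1.1 Our Approach

When the order of the observations is fixed in advance, any predictor can be written as a Bayes rule. Here one measure must serve all orders at once, and it typically gives the truth probability zero.

We first use a transfinite induction to show that every Littlestone class lies in the integer span of countably many families of disjoint sets. This gives a local code. The code may have uncountably many short features, as long as few of them are active at any one observation.

We then switch each feature on independently, with a probability determined by its length, and label each observation by the parity of its active features that are on. Under this prior the probability of the data can tend to zero even when no errors occur, so the usual halving argument gives no bound. We divide it by the probability of the *all-zero labeling of the same observations*. This ratio stays above $2^{-O(L(h))}$. A correlation inequality shows that it never increases and that it drops by a constant factor at every error.

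### 1.2 Related Works

**Inductive inference and online learning.** Littlestone (1988) characterized uniform error bounds, and Bousquet et al. (2021) treated sequences whose finite prefixes are realizable. Lu (2024) characterized hypothesis-wise bounds. Lu (2026) characterized the weaker criterion of consistency by an order on finite samples, and notes that this order does not by itself give a notion of simplicity. These works construct special-purpose learners.

**Bayesian prediction.** Whether Bayesian updating restricts what can be learned is an old question; see Osherson, Stob and Weinstein (1988) for computable agents. Ryabko (2017) shows that Bayesian mixtures attain the optimal asymptotic average log-loss for sequences without side information. Priors giving every realizable sample an inverse-polynomial probability appear in private learning (Alon et al., 2024). To our knowledge, no earlier result gives bounded errors for Bayes' rule on all Littlestone classes. Our correlation lemma is a form of the inequalities of Griffiths (1967) and Kelly and Sherman (1968), proved by the duplication method of Ginibre (1970).

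**Embeddings.** Section 3 has close relatives in Banach space theory. Super weakly compact sets, the analytic counterpart of Littlestone classes, are uniformly Eberlein (Raja, 2016; Lancien and Raja, 2020). Uniform Eberlein compacta are tied to Hilbert spaces and to point-finite families (Benyamini and Starbird, 1976; Benyamini, Rudin and Wage, 1977; Fabian, Godefroy and Zizler, 2001). We expect that Theorem 3, and with it the Perceptron statement, can also be extracted from that literature. Our direct proof borrows its chains of projections (Amir and Lindenstrauss, 1968), and the bound on forking chains from stability theory (Shelah, 1990). The counting argument in Section 5 follows Ben-David, Eiron and Simon (2002).

## 2 Setup

We work in ZFC. As in Lu (2024), learners are not required to be computable.

### 2.1 Criteria of Learning

A *history* is a finite sequence $s$ of pairs in $\mathcal X\times\{0,1\}$. A deterministic learner $\mathcal A$ assigns to each history a predictor $\mathcal A_s:\mathcal X\to\{0,1\}$. Let $err_{\mathcal A}(h,x)$ be its total number of errors on the sequence $x=(x_t)$ labeled by $h$.

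**Definition 2.** The learner *achieves inductive inference* on $\mathcal H$ if $\sup_x err_{\mathcal A}(h,x)<\infty$ for each $h\in\mathcal H$. It is *uniform* if one finite bound serves all $h\in\mathcal H$. It is *consistent* if $err_{\mathcal A}(h,x)<\infty$ for all $h\in\mathcal H$ and all $x$.

A complete binary tree with points of $\mathcal X$ at its internal nodes is *shattered* by $\mathcal H$ if each root-to-leaf path, read as a history, agrees with a member of $\mathcal H$. The dimension $\mathrm{Ldim}(\mathcal H)$ is the supremum of the depths of shattered trees. A *Littlestone class* is one of finite dimension. Littlestone (1988) proved that $\mathrm{Ldim}(\mathcal H)$ is the optimal uniform error bound of a deterministic learner.

### 2.2 Three Rules of Induction

**Bayes' rule.** A *prior* is a countably additive probability measure $\Pi$ on $\{0,1\}^{\mathcal X}$ with the product $\sigma$-algebra. Let $\Pi[s]$ be the probability that a random function agrees with $s$. After history $s$, the rule predicts $1$ at $x$ if $\Pi[s,(x,1)]>\Pi[s,(x,0)]$, and $0$ otherwise. Its cumulative log-loss on $s$ is $-\log_2\Pi[s]$.

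**Occam's razor.** A *complexity measure* is a map $\{0,1\}^{\mathcal X}\to\mathbb N\cup\{\infty\}$ that is finite on $\mathcal H$. The rule predicts with any function of least complexity among those agreeing with the history. This function need not belong to $\mathcal H$.

**The Perceptron.** Given a map $\Phi$ from $\mathcal X$ to a real Hilbert space, start with $w=0$ and predict $1$ exactly when $\langle w,\Phi(x)\rangle>0$. After an error on $(x,y)$, add $(2y-1)\Phi(x)$ to $w$. If $\|\Phi(x)\|\le R$ and $(2h(x)-1)\langle u,\Phi(x)\rangle\ge1$ for all $x$, the rule makes at most $R^2\|u\|^2$ errors on $h$ (Novikoff, 1962).

## 3 Local Codes for Learnable Classes

Call a class *decomposable* if there are families $P_1,P_2,\dots$, each consisting of pairwise disjoint subsets of $\mathcal X$, such that every member of the class is a finite integer combination of indicators of sets in $\bigcup_nP_n$.

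**Theorem 3.** *Every Littlestone class is decomposable.*

*Proof.* Fix $\mathcal X$ and $d$. We use induction on $\kappa=|\mathcal H|$ over all classes of dimension at most $d$. If $\mathcal H$ is countable, let each $P_n$ consist of the support of one hypothesis. Assume now that $\kappa$ is uncountable.

Let $\overline{\mathcal H}$ be the set of functions that agree with some member of $\mathcal H$ on each finite set. It shatters the same finite trees as $\mathcal H$, so its dimension is at most $d$. Fix a learner $\mathcal A$ making at most $d$ errors on $\mathcal H$. A *history over $Y$* is one whose points lie in $Y$. We have:

$(*)$ For every $f\in\overline{\mathcal H}$ and $Y\subseteq\mathcal X$, there is a history $s$ over $Y$ with $\mathcal A_s=f$ on $Y$.

Indeed, keep presenting points of $Y$ on which the current predictor disagrees with $f$. The resulting histories are realizable by $\mathcal H$, so this stops within $d$ steps.

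**Step 1: closed sets.** For $Y\subseteq\mathcal X$, put

$$F(Y)=\{\mathcal A_s:\ s\text{ is a history over }Y\}\cap\overline{\mathcal H}.$$

For each history $s$ with $\mathcal A_s\notin\overline{\mathcal H}$, fix a finite set $W_s$ on which $\mathcal A_s$ agrees with no member of $\overline{\mathcal H}$. For each finite $E\subseteq\overline{\mathcal H}$, fix a finite set $W_E$ of points realizing all the patterns $(f(x))_{f\in E}$, $x\in\mathcal X$.

Call $Y$ *closed* if it contains $W_s$ for every such history $s$ over $Y$, and $W_E$ for every finite $E\subseteq F(Y)$. Each requirement is triggered by finitely many points of $Y$. Hence increasing unions of closed sets are closed. Also, every $Y$ has a least closed superset, of size at most $\max(|Y|,\aleph_0)$, obtained by adding the required points in countably many rounds.

A closed set $Y$ has two properties.

1. Every $f\in\overline{\mathcal H}$ agrees on $Y$ with a member of $F(Y)$. To see this, take $s$ from $(*)$. If $\mathcal A_s\notin\overline{\mathcal H}$, then $\mathcal A_s$ would disagree with $f$ on $W_s\subseteq Y$.
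2. For every finite $E\subseteq F(Y)$ and every $x\in\mathcal X$, some $z\in Y$ has $f(z)=f(x)$ for all $f\in E$.

**Step 2: a chain.** Write $\mathcal H=\{h_\alpha:\alpha<\kappa\}$. By $(*)$ with $Y=\mathcal X$, choose $s_\alpha$ with $\mathcal A_{s_\alpha}=h_\alpha$. For $\alpha\le\kappa$, let $Y_\alpha$ be the least closed set containing the points of all $s_\gamma$ with $\gamma<\alpha$. Put $F_\alpha=F(Y_\alpha)$.

Both chains increase, and at a limit ordinal each equals the union of its earlier terms. Moreover $\mathcal H\subseteq F_\kappa$, and $|F_\alpha|<\kappa$ for $\alpha<\kappa$. By the induction hypothesis, $F_\alpha$ is decomposable for every $\alpha<\kappa$.

For $\alpha<\kappa$ and $f\in F_{\alpha+1}$, use property 1 to choose $f^\alpha\in F_\alpha$ agreeing with $f$ on $Y_\alpha$. Define

$$U_\alpha=\{x:\ f(x)\ne f^\alpha(x)\text{ for some }f\in F_{\alpha+1}\}.$$

**Step 3: each point lies in boundedly many $U_\alpha$.** By Ramsey's theorem, choose $k$ such that every two-coloring of the pairs from $\{1,\dots,k\}$ has a monochromatic set of size $2^{d+1}$. Suppose that $x$ lies in $U_{\alpha_1},\dots,U_{\alpha_k}$, where $\alpha_1<\dots<\alpha_k$.

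Choose $f_i\in F_{\alpha_i+1}$ such that $f_i$ and $f_i'=f_i^{\alpha_i}$ differ at $x$. By property 2, there is $z_j\in Y_{\alpha_j+1}$ at which all $f_i,f_i'$ with $i\le j$ take the same values as at $x$. For $i>j$ we have $z_j\in Y_{\alpha_i}$, so $f_i(z_j)=f_i'(z_j)$. Color the pair $j<i$ by this common value.

Take a monochromatic set $I$ of size $2^{d+1}$, with color $c$. For $i\in I$, let $u_i$ be whichever of $f_i,f_i'$ equals $1-c$ at $x$. Then for $i,j\in I$,

$$u_i(z_j)=\begin{cases}1-c,&i\le j,\\ c,&i>j.\end{cases}$$

Binary search over $I$ gives a tree of depth $d+1$ shattered by $\overline{\mathcal H}$, a contradiction. So each point lies in fewer than $k$ of the sets $U_\alpha$.

**Step 4: gluing.** For $1\le j<k$, let $U_{\alpha,j}$ be the set of $x$ for which $\alpha$ is the $j$-th smallest element of $\{\gamma:x\in U_\gamma\}$. For fixed $\alpha$, these sets partition $U_\alpha$. For fixed $j$, they are pairwise disjoint.

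Let $(P_n^\alpha)_n$ witness that $F_{\alpha+1}$ is decomposable, and put

$$Q_{n,j}=\{C\cap U_{\alpha,j}:\ \alpha<\kappa,\ C\in P_n^\alpha\}.$$

There are countably many families $Q_{n,j}$, and each consists of pairwise disjoint sets.

Let $f\in F_{\alpha+1}$. Since also $f^\alpha\in F_{\alpha+1}$, we can write $f-f^\alpha=\sum_i c_i1_{C_i}$, a finite sum with $c_i\in\mathbb Z$ and $C_i\in\bigcup_nP_n^\alpha$. This difference vanishes outside $U_\alpha$. Therefore

$$f=f^\alpha+\sum_{j<k}\sum_i c_i1_{C_i\cap U_{\alpha,j}}.$$

Add to the $Q_{n,j}$ countably many families decomposing $F_0$. By the last display and induction on $\alpha\le\kappa$, the integer span of all these families contains every $F_\alpha$. In particular it contains $\mathcal H$. ∎

**Corollary 4.** *Every countable union of Littlestone classes is spanned by a local code.*

*Proof.* Apply Theorem 3 to each class and list all the resulting families as $P_1,P_2,\dots$. Take the indicators of their sets as features, and give $1_C$ the least length $n$ for which $C\in P_n$. A point lies in at most one set of each family, so (1) holds. ∎

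The Perceptron guarantee follows at once.

**Corollary 5.** *If a local code spans $\mathcal H$, there is one bounded feature map under which every $h\in\mathcal H$ is linearly separable with positive margin. If $h=\sum_gc_gg$, the Perceptron makes at most $2+8\sum_gc_g^22^{\ell(g)}$ errors on $h$.*

*Proof.* In $\mathbb R\oplus\ell^2(D)$, put

$$\Phi(x)=\big(1,(2^{-\ell(g)/2}g(x))_g\big),\qquad u=\big(-1,(2c_g2^{\ell(g)/2})_g\big).$$

Then $\|\Phi(x)\|^2\le2$ by (1), and $\langle u,\Phi(x)\rangle=2h(x)-1$. Apply Novikoff's bound. ∎

## 4 Guarantees for Occam's Razor and Bayes' Rule

Fix a local code spanning $\mathcal H$. For finite $G\subseteq D$, write $\ell(G)=\sum_{g\in G}\ell(g)$, and let $\oplus G$ be the sum of its features modulo $2$. Define

$$L(f)=\min\{\ell(G):\oplus G=f\},$$

with $\min\emptyset=\infty$. Reducing integer combinations modulo $2$ shows that $L$ is finite on $\mathcal H$.

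Throughout this section we fix a target $h\in\mathcal H$ and a sequence $x_1,x_2,\dots$, and write $L=L(h)$. Let $D_t$ be the set of features equal to $1$ on at least one of $x_1,\dots,x_t$. It is countable by (1).

An *explanation* of $y\in\{0,1\}^t$ is a finite $G\subseteq D_t$ with $(\oplus G)(x_i)=y_i$ for all $i\le t$. It is *minimal* if no proper subset explains $y$.

### 4.1 Occam's Razor

Although the code is only local, the minimal explanations of a fixed sample obey the ordinary Kraft inequality. The proof is a randomized form of the standard branching argument for hitting sets.

**Lemma 6.** *For every $y\in\{0,1\}^t$, the sum of $2^{-\ell(G)}$ over the minimal explanations $G$ of $y$ is at most $1$.*

*Proof.* Run the following random process from $S=\emptyset$. If $S$ explains $y$, output $S$. Otherwise take the first $x_i$ at which $\oplus S$ is wrong, and add to $S$ a feature $g\notin S$ with $g(x_i)=1$, choosing $g$ with probability $2^{-\ell(g)}$. By (1) these probabilities sum to at most $1$. With the remaining probability, abort.

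Let $G$ be a minimal explanation. Whenever $S\subsetneq G$, the process has not finished. At the selected point $\oplus S$ and $\oplus G$ differ, so some $g\in G\setminus S$ is available. Hence $G$ is output with probability at least $2^{-\ell(G)}$. Distinct outputs are disjoint events. ∎

Let $M_t$ be the set of shortest finite $G\subseteq D$ whose parity fits the first $t$ examples. Let $K_t$ be their common length and let $n_t=|M_t|$. Lengths are positive, so the members of $M_t$ are minimal explanations. By Lemma 6,

$$0=K_0\le K_1\le\dots\le L,\qquad 1\le n_t\le2^{K_t},\qquad K_t=K_{t-1}\ \Rightarrow\ M_t\subseteq M_{t-1}. \tag{2}$$

**Theorem 7.** *Occam's razor with complexity measure $L(\cdot)$ makes fewer than $2^{L(h)+1}$ errors on $h$, however ties are broken.*

*Proof.* In round $t$ the rule predicts with $\oplus G$ for some $G\in M_{t-1}$. A set that causes an error is never used again. By (2), at most $2^K$ sets of length $K$ are ever used, and only lengths $K\le L$ occur. ∎

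### 4.2 Bayes' Rule

For $\beta\ge3$, let $\xi$ be a random subset of $D$ containing each $g$ independently with probability

$$p_g=\frac1{1+2^{\beta\ell(g)}}.$$

Since $\ell(g)\ge1$, inequality (1) gives

$$\sum_{g:\,g(x)=1}p_g\le2^{1-\beta}\le\tfrac14\qquad\text{for every }x. \tag{3}$$

Let $f(x)$ be the parity of the number of $g\in\xi$ with $g(x)=1$. For each $x$ this number is almost surely finite, and we set $f(x)=0$ when it is not. Each $f(x)$ is a measurable function of countably many of the independent choices. So the law of $f$ is a prior, which we call $\Pi_\beta$.

Let $q_t$ be the law of $(f(x_1),\dots,f(x_t))$. The set $\xi\cap D_t$ is almost surely finite, and $p_g/(1-p_g)=2^{-\beta\ell(g)}$. Hence

$$q_t(y)=c_t\sum_{S\text{ explains }y}2^{-\beta\ell(S)},\qquad c_t=\prod_{g\in D_t}(1-p_g)>0. \tag{4}$$

The following correlation inequality is proved in Appendix B.1.

**Lemma 8.** *Let $\xi$ contain each element $g$ of a countable set independently with probability $p_g\le1/2$, where $\sum_gp_g<\infty$. Given vectors $v_g\in\mathbb F_2^t$, let $q$ be the law of $V=\sum_{g\in\xi}v_g$. Then*

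$$q(y)\,q(z)\le q(0)\,q(y+z)\qquad\text{for all }y,z\in\mathbb F_2^t.$$

*Consequently, writing $V=(V',V_t)$, for every bit $b$ and every $a$ with $\mathbb P(V'=a)>0$,*

$$\mathbb P(V_t=b\mid V'=a)\le\mathbb P(V_t=0\mid V'=0),\qquad \mathbb P(V_t=0\mid V'=0)\ge\mathbb P(V_t=0). \tag{5}$$

Call a round *bad* for a prior if the history extended by the true label has probability at most that of the history extended by the false label. Every error of Bayes' rule occurs in a bad round.

**Theorem 9.** *At most $2\beta L(h)$ rounds are bad for $\Pi_\beta$. In particular, Bayes' rule with prior $\Pi_3$ makes at most $6L(h)$ errors.*

*Proof.* Put

$$Z_t=q_t(h(x_1),\dots,h(x_t)),\qquad N_t=q_t(0),\qquad\rho_t=Z_t/N_t,$$

with $Z_0=N_0=1$. By (4), $N_t>0$.

Choose $G$ with $\oplus G=h$ and $\ell(G)=L$. The map $S\mapsto S\triangle(G\cap D_t)$ is a bijection from the explanations of $0$ to the explanations of the true labels. It increases length by at most $L$. By (4),

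$$\rho_t\ge2^{-\beta L}\qquad\text{for all }t. \tag{6}$$

Apply Lemma 8 on $D_t$ with $v_g=(g(x_1),\dots,g(x_t))$. Together with (3), it gives

$$\frac{Z_t}{Z_{t-1}}\le\frac{N_t}{N_{t-1}},\qquad\frac{N_t}{N_{t-1}}\ge\mathbb P(f(x_t)=0)\ge\frac34.$$

The first inequality says that $\rho_t\le\rho_{t-1}$ in every round. In a bad round $Z_t/Z_{t-1}\le1/2$, so the second gives $\rho_t\le\frac23\rho_{t-1}$. Since $\rho_0=1$, the bound (6) allows at most $\beta L/\log_2(3/2)\le2\beta L$ bad rounds. ∎

The prior $\Pi_3$ eventually predicts correctly, but it need not become confident. Mixing over $\beta$ repairs this.

**Theorem 10.** *Let $\Pi=\sum_{\beta\in\{4,8,16,\dots\}}\frac2\beta\,\Pi_\beta$. Bayes' rule with prior $\Pi$ makes at most $10(L(h)+1)^2$ errors. Its log-loss on the first $T$ examples is at most $2(L(h)+1)\log_2(8T)$ for every $T\ge1$.*

*Proof.* **Log-loss.** Choose a power of two $\beta$ with $\log_2(8T)\le\beta<2\log_2(8T)$. By (3), for this $\beta$ we have $N_T\ge1-T2^{1-\beta}\ge3/4$. By (6), the probability of the data under $\Pi$ is at least

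$$\frac2\beta\cdot\frac34\cdot2^{-\beta L}\ge2^{-\beta(L+1)}.$$

**Errors.** A round that is bad for $\Pi$ is bad for some component $\Pi_\beta$. The values $\beta<2L+3$ in the mixture sum to less than $2(2L+3)$. By Theorem 9, these components account for at most $4L(2L+3)$ bad rounds.

To handle all the remaining components together, call round $t$ *critical* if $K_t>K_{t-1}$ or $n_t\le\frac45n_{t-1}$. This does not depend on $\beta$. By (2), the number of critical rounds is at most

$$L+\sum_{K=0}^L\frac K{\log_2(5/4)}\le2L^2+3L.$$

We claim that for $\beta\ge2L+3$, every round that is bad for $\Pi_\beta$ is critical. The total is then at most $10L^2+15L$, which proves the theorem.

Let round $t$ be bad for such a $\beta$. We may assume $K_t=K_{t-1}=K$. Let $y\in\{0,1\}^t$ be the true labels, and let $y'$ be $y$ with its last bit flipped. Every explanation of $y'$ has length at least $K$, and exactly $n'=n_{t-1}-n_t$ of them have length $K$.

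Every explanation of $y'$ is the disjoint union of a minimal one and an explanation of $0$. So (4) and Lemma 6 give

$$\frac{q_t(y')}{q_t(0)}\le\sum_{G\text{ minimal for }y'}2^{-\beta\ell(G)}\le n'2^{-\beta K}+2^{-(\beta-1)(K+1)}\le\Big(n'+\frac14\Big)2^{-\beta K}.$$

For a lower bound on $q_t(y)$, let $U$ be the union of the sets in $M_t$. Then $|U|\le K2^K$. Condition on $f(x_1)=\dots=f(x_t)=0$. For $g\in U$, apply the second inequality of (5) with the indicator of $g\in\xi$ as an extra last coordinate. It shows that $g\in\xi$ has conditional probability at most $p_g\le2^{-\beta}$. So $\xi$ misses $U$ with conditional probability at least $1-K2^{K-\beta}\ge1/2$.

If $S$ explains $0$ and misses $U$, and $G\in M_t$, then $S\cup G$ explains $y$. Different pairs $(S,G)$ give different unions. By (4),

$$\frac{q_t(y)}{q_t(0)}\ge\frac{n_t}2\,2^{-\beta K}.$$

The round is bad, so $q_t(y')\ge q_t(y)$. This forces $n'\ge n_t/2-1/4\ge n_t/4$. Hence $n_{t-1}\ge\frac54n_t$, and the round is critical. ∎

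Countable classes admit bounded log-loss. For every uncountable class, the logarithmic growth in Theorem 10 is necessary (Appendix B.2).

**Proposition 11.** *Let $\mathcal H$ be uncountable, let $\Pi$ be any prior, and let $\epsilon>0$. There is $h\in\mathcal H$ for which no constant $m$ makes $(1-\epsilon)\log_2T+m$ an upper bound on the log-loss for all $T$ and all sequences.*

The last ingredient is a pair of averaging arguments (Appendix B.3).

**Proposition 12.** *Each of conditions (g) and (h) implies that $\mathcal H$ is a countable union of Littlestone classes.*

*Proof of Theorem 1.* Corollary 4 gives (b)⇒(c). Theorem 9, Theorem 7 and Corollary 5 show that (c) implies (d), (e) and (f), respectively. Each of these implies (a). A learner with error bound $m(h)\in\mathbb N^+$ satisfies (g) with $T=2m(h)+1$, and satisfies (h) with $m=m(h)$. Proposition 12 leads from either condition back to (b). The quantitative statements are Theorems 9 and 10. ∎

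## 5 Non-uniformity Versus Uniformity and Consistency

Hypothesis-wise bounds lie between uniform bounds and consistency. We now show that Theorem 1 does not carry over to either neighbor.

**Proposition 13.** *There is a class of Littlestone dimension at most $7$ on a countable domain such that no feature map gives the Perceptron a uniform error bound. Moreover, $L$ is unbounded on this class for every local code.*

The proof is in Appendix B.4. It shows that description lengths cannot be bounded in terms of the Littlestone dimension, even for a single Littlestone class.

In the other direction, let $\mathcal X$ be the cardinal $(2^{\aleph_0})^+$, and consider the thresholds $h_\alpha(\gamma)=1_{[\gamma<\alpha]}$ for $\alpha\in\mathcal X$. As Lu (2026) observes for $\omega_1$, such a class has a consistent learner. Predict $0$ exactly at or above a point already labeled $0$. The errors then form a decreasing sequence of ordinals, so there are finitely many.

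**Theorem 14.** *On this class, Bayes' rule is not consistent for any prior, and the Perceptron is not consistent for any feature map.*

*Proof.* Both rules have the form $\mathcal A_s(\gamma)=1_{[\langle w_s,\Phi(\gamma)\rangle>0]}$ in a Hilbert space. For Bayes' rule, take the space $L^2(\Pi)$, let $\Phi(\gamma)$ be the function $f\mapsto2f(\gamma)-1$, and let $w_s$ be the indicator of agreement with $s$.

Suppose the rule is consistent. For each $\alpha$ there is a history $s$ with $\mathcal A_s=h_\alpha$, since otherwise Nature could force an error in every round with target $h_\alpha$. Write $w_\alpha$ for its vector. For $\gamma<\alpha$,

$$\langle w_\alpha,\Phi(\gamma)\rangle>0,\qquad\langle w_\gamma,\Phi(\alpha)\rangle\le0.$$

Color the pair $\gamma<\alpha$ by the least positive integer $n$ such that $\langle w_\alpha,\Phi(\gamma)\rangle\ge1/n$ and $\|w_\gamma\|,\|\Phi(\gamma)\|\le n$. Every coloring of the pairs from $(2^{\aleph_0})^+$ with countably many colors has an uncountable monochromatic set (Erdős and Rado, 1956). So there are $\alpha_1<\alpha_2<\cdots$ whose pairs all have the same color $n$.

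Pass to a subsequence along which $w_{\alpha_i}$ and $\Phi(\alpha_i)$ converge weakly, to $w$ and $\phi$. Both iterated limits of $\langle w_{\alpha_i},\Phi(\alpha_j)\rangle$ equal $\langle w,\phi\rangle$. Taking $i\to\infty$ first gives $\langle w,\phi\rangle\ge1/n$. Taking $j\to\infty$ first gives $\langle w,\phi\rangle\le0$, a contradiction. ∎

| | uniform | hypothesis-wise | consistent |
|---|---|---|---|
| Bayes' rule | not settled here | **yes** | **no** |
| Perceptron | **no** | **yes** | **no** |

*Table 1: Can the rule meet the criterion on every class on which some learner meets it?*

## 6 Discussion

**Summary of Results.** A class permits inductive inference exactly when it is spanned by a local code. One such code supplies a prior, a complexity measure and a feature map, each of which suffices. The Bayesian error bound is linear in description length, as in the countable theory, and it now covers every learnable class.

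**Philosophical Interpretations.** If success means an error bound that depends only on the true law, nothing learnable is lost by being a Bayesian or by preferring simple theories. The prior need not give the truth positive probability, and there may be uncountably many equally simple theories. What must be limited is the supply of simple features bearing on any single observation. Theorem 14 shows that this defense of Bayes' rule depends on the criterion of success.

**Future Directions.** We do not know whether every Littlestone class has a prior with a uniform error bound. Our construction of the code uses the axiom of choice, so it is also natural to ask which classes have Borel or computable local codes.

## A Examples

**Example 15 (countable classes).** For $\mathcal H=\{h_1,h_2,\dots\}$, take $D=\mathcal H$ and $\ell(h_n)=2\lceil\log_2(n+1)\rceil$. Theorem 9 recovers the classical bound of $O(\log(n+1))$ errors on $h_n$.

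**Example 16 (finite sets).** On any domain, the singletons with length $1$ form a local code. It spans the indicators of finite sets, and $L(1_A)=|A|$. On an uncountable domain, no lengths make these features satisfy the ordinary Kraft inequality.

**Example 17 (algebraic laws).** Let $\mathcal H$ consist of the indicators of zero sets of real polynomials on $\mathbb R^n$. Those of degree at most $k$ form a Littlestone class. Indeed, predict $1$ exactly when the vector of monomials of $x$ of degree at most $k$ lies in the span of the vectors of earlier positive examples. Each error enlarges this span. By Theorem 1, a single prior therefore learns every real algebraic set, with an error bound depending only on that set.

## B Omitted Proofs

### B.1 Proof of Lemma 8

Fourier inversion on $\mathbb F_2^t$ gives

$$q(z)=2^{-t}\sum_{u\in\mathbb F_2^t}(-1)^{u\cdot z}\prod_{g:\ u\cdot v_g=1}(1-2p_g).$$

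All the products are nonnegative, so $q(z)\le q(0)$.

Write $v(S)=\sum_{g\in S}v_g$. Let $\xi'$ be an independent copy of $\xi$, and put $\eta=\xi\triangle\xi'$. This set is almost surely finite. Given $\eta$, the events $g\in\xi$ are still independent. Their probabilities are $1/2$ for $g\in\eta$, and $p_g^2/(p_g^2+(1-p_g)^2)\le p_g$ for $g\notin\eta$. The previous paragraph applies to this conditional law, so

$$\mathbb P(v(\xi)=z\mid\eta)\le\mathbb P(v(\xi)=0\mid\eta).$$

Multiply by the indicator of $v(\eta)=y+z$ and take expectations. The left side becomes $q(z)q(y)$, and the right side becomes $q(0)q(y+z)$.

For the first inequality of (5), take $y=(a,b)$ and $z=(0,1)$. This gives $q(a,b)q(0,1)\le q(0,0)q(a,b+1)$. Add $q(a,b)q(0,0)$ to both sides and divide by $\mathbb P(V'=a)\,\mathbb P(V'=0)$.

For the second, sum $q(0,b)q(a,0)\le q(0,0)q(a,b)$ over all $a$ and $b$. This gives $\mathbb P(V'=0)\,\mathbb P(V_t=0)\le\mathbb P(V=0)$. ∎

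### B.2 Proof of Proposition 11

Suppose every $h\in\mathcal H$ has such a constant. Then infinitely many hypotheses share one integer $m$.

Any $T+1$ distinct functions can be pairwise distinguished on $T$ points: add points one at a time, each splitting a group that is not yet distinguished. Applying this to $T+1$ of the hypotheses gives $T+1$ disjoint events, each of prior probability at least $2^{-m}T^{-(1-\epsilon)}$. This is impossible for large $T$. ∎

### B.3 Proof of Proposition 12

**Condition (g).** We use the averaging argument from the agnostic lower bound of Lu (2024). Let $\mathcal H_T$ be the set of hypotheses for which horizon $T$ works. If $\mathcal H_T$ shattered a tree of depth $T$, a uniformly random branch would cause exactly $T/2$ errors in expectation. But each fixed branch causes fewer than $T/2$ in expectation. So $\mathrm{Ldim}(\mathcal H_T)<T$, and $\mathcal H=\bigcup_T\mathcal H_T$.

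**Condition (h).** Let $\mathcal H_m$ be the set of hypotheses for which $m$ works. Choose $n$ with $2^{-n}\sum_{i\le m}\binom ni<\frac1{2m}$, and suppose that $\mathcal H_m$ shatters a tree of depth $n$. A branch $b\in\{0,1\}^n$ has points $z_1(b),\dots,z_n(b)$ and a hypothesis $h_b\in\mathcal H_m$ with $h_b(z_i(b))=b_i$. The point $z_i(b)$ depends only on $b_1,\dots,b_{i-1}$.

Choose $\delta\in(0,1)$ with $(1-\delta)^n>1-\frac1{2m}$. Draw indices $I_1,I_2,\dots$ iid from $\{1,\dots,n\}$, with $\mathbb P(I_t=i)$ proportional to $\delta^i$. For each fixed $b$, the observations $z_{I_t}(b)$ are iid from a finitely supported distribution. The indices make their first appearances in increasing order with probability

$$\prod_{i=1}^n\frac{\delta^i}{\delta^i+\dots+\delta^n}\ge(1-\delta)^n>1-\frac1{2m}.$$

Fix an index sequence with this property, and let $b$ be uniform. At the first appearance of $i$, the history and the current observation depend only on $b_1,\dots,b_{i-1}$. So the error indicators in these $n$ rounds are independent fair bits.

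Averaged over $b$, the probability of at most $m$ errors is therefore below $\frac1{2m}+\frac1{2m}$. This contradicts $h_b\in\mathcal H_m$ for all $b$. Hence $\mathrm{Ldim}(\mathcal H_m)<n$, and $\mathcal H=\bigcup_m\mathcal H_m$. ∎

### B.4 Proof of Proposition 13

Fix $m$ and let $n$ be large. Draw $n^3$ independent uniform $(m+1)$-element subsets of $\{1,\dots,n\}$. Two of them share at least seven points with probability $O_m(n^{-7})$. So with probability $1-o(1)$, every two share at most six points.

Suppose that, with some feature map $\Phi$, the Perceptron makes at most $m$ errors on the indicator of each set. Put $k(z,x)=\langle\Phi(z),\Phi(x)\rangle$. Presenting misclassified points until none remain shows that each indicator belongs to

$$R_k=\Big\{x\mapsto1_{\left[\sum_{i=1}^j\sigma_ik(z_i,x)>0\right]}:\ 0\le j\le m,\ \sigma_i=\pm1,\ z_i\in\{1,\dots,n\}\Big\}.$$

This family has at most $(2n+1)^m$ members. It is determined by which of at most $n(2n+1)^m$ fixed linear forms in the $n^2$ entries of $k$ are positive. Homogeneous halfspaces in $\mathbb R^{n^2}$ have VC dimension $n^2$. By the Sauer–Shelah lemma, there are therefore only $2^{O_m(n^2\log n)}$ possible families $R_k$.

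For a fixed family, the indicator of one random set belongs to it with probability at most $(2n+1)^m/\binom n{m+1}\le1/2$. All $n^3$ indicators belong to it with probability at most $2^{-n^3}$. By a union bound, for large $n$ there is a choice of sets with pairwise intersections of size at most six on which no feature map achieves error bound $m$.

Place these examples, for $m=1,2,\dots$, on disjoint domains, and extend each hypothesis by zero. No feature map gives a uniform bound on the resulting class. Any two of its sets still share at most six points. A learner can predict $1$ only on known positive points until seven of them identify the target. So the Littlestone dimension is at most $7$.

Finally, suppose some local code had $L\le L_0$ on this class. Let $\Phi(x)$ have one coordinate $\prod_{g\in S}g(x)$ for each finite set $S$ of features of length at most $L_0$, including $S=\emptyset$. By (1), at most $2^{L_0}$ such features equal $1$ at any point, so $\|\Phi(x)\|^2\le2^{2^{L_0}}$. If $h=\oplus G$ with $\ell(G)\le L_0$, then

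$$2h(x)-1=-\prod_{g\in G}(1-2g(x))=\langle u,\Phi(x)\rangle$$

for a vector $u$ with $\|u\|^2=5^{|G|}\le5^{L_0}$. Novikoff's bound would then be uniform over the class, a contradiction. ∎
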